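\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tl}{\tilde{l}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exponential Weights on the Hypercube,\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Putta and Shetty showed that for online linear optimization on $\{0,1\}^n$, exponential weights, mirror descent, the regularized leader and the perturbed leader all coincide with a polynomial time algorithm, PolyExp. Under $L_\infty$ losses its regret is $O(n\sqrt{T})$ with full information and $O(n^2\sqrt{T})$ with bandit feedback. Their two bounds come from two separate theories: mirror descent for the first, and exponential weights over $2^n$ experts for the second.

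We give a short proof that needs neither theory. The regret of one coordinate is a Riemann sum for an integral of the logistic function, and this accounts for both bounds. All that we need to know about the bandit estimator follows from the fact that a second moment is at least a variance. The proof uses the original algorithms and parameters, improves both constants, and bounds the regret of every coordinate separately.
\end{abstract}

\section{Introduction}
A player and an adversary meet for $T$ rounds. In round $t$ the player selects a vertex $X_t\in\{0,1\}^n$, the adversary selects a loss vector $l_t$, and the player pays $X_t^\top l_t$. The \textit{regret} against a vertex $u$, and against the best vertex, are
$$\Reg_T(u)=\sum_{t=1}^T (X_t-u)^\top l_t,\qquad \Reg_T=\max_{u\in\{0,1\}^n}\Reg_T(u).$$
Both sides may randomize. An \textit{adaptive} adversary can base $l_t$ on the earlier rounds, though not on the player's current coins. An \textit{oblivious} one fixes all losses before play begins. Throughout we make the $L_\infty$ assumption $\|l_t\|_\infty\le 1$. What the player learns from a round depends on the setting:
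\begin{enumerate}
\item \textit{Full Information:} the whole vector $l_t$.
\item \textit{Bandit:} the single number $X_t^\top l_t$.
\end{enumerate}

The usual strategies for such games are exponential weights \citep{freund1997}, called Exp2 when the experts are the vertices, Online Mirror Descent (OMD) \citep{nemirovsky1983}, Follow The Regularized Leader (FTRL), and Follow The Perturbed Leader (FTPL) \citep{kalai2005}. \citet{putta2018} observed that on the hypercube the Exp2 distribution is a product, so that $n$ numbers suffice to store it. They named the resulting algorithm PolyExp. Their main result, Proposition~1 of their paper, identifies the five algorithms and bounds their regret in both settings.

\subsection{Our Contributions}
We reprove that result in the following form. The algorithms and their parameters, recalled in Section~\ref{sec:alg}, are those of Putta and Shetty.

\begin{proposition}\label{main}
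On $\{0,1\}^n$, the algorithms Exp2, OMD, FTRL, FTPL and PolyExp are equivalent and can be run in polynomial time. Against any adaptive adversary with $L_\infty$ losses they satisfy:
\begin{enumerate}
\item Full Information: $\E[\Reg_T]\le \frac32\, n\sqrt{T\log 2}$.
\item Bandit: $\E[\Reg_T(u)]\le \frac{13}{3}\, n^2\sqrt{T\log 2}$ for every $u\in\{0,1\}^n$. If the adversary is oblivious, $\E[\Reg_T]$ obeys the same bound.
\end{enumerate}
\end{proposition}

The proof fixes one coordinate and stays with it. That coordinate is played with probability $\sigma(\theta)$, where $\sigma$ is the logistic function, and each loss moves $\theta$ by a proportional step. A sum of probabilities times losses is therefore a Riemann sum for $\int\sigma$. The integral contributes at most $\log 2$, and the error of each step is governed by $\sigma'(\theta)$. But $\sigma'(\theta)$ is also the variance of the coordinate, and the variance of its bandit estimate is at most inversely proportional to it. The two factors cancel, so the same argument serves both settings. The table lists the bounds in units of $\sqrt{T\log 2}$.

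\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Full Information & Bandit\\
\hline
\citet{putta2018} & $2n$ & $6n^2$\\
\hline
This paper, in total & $\frac32 n$ & $\frac{13}{3}n^2$\\
\hline
This paper, each coordinate & $\frac32$ & $\frac{13}{3}n$\\
\hline
\end{tabular}
\end{center}

Putta and Shetty write their bandit bound for $\E[\Reg_T]$, but their proof fixes the comparator before taking expectations, so it gives the guarantee in item~2. The distinction cannot be removed. Appendix~\ref{app} shows that with their parameters an adaptive adversary can force $\E[\Reg_T]=\Omega(T^{3/4})$, already for $n=1$. Their minimax lower bounds form a separate proposition, which we neither use nor reprove.

The whole proof of Proposition~\ref{main} is in Sections~\ref{sec:alg} and~\ref{sec:proofs}. It relies on no cited result and does not use the appendix.

\subsection{Relation to Previous Works}
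Our proof of the equivalence is a condensed form of the calculations of \citet{putta2018}; what we change is the regret analysis. More general equivalences are known between exponential weights and OMD for exponential families \citep{hoeven2018}, and between FTRL and FTPL in one dimension \citep{abernethy2014}. The bandit estimator is due to \citet{dani2008}, and \citet{cesa2012} combined it with uniform exploration.

The closest earlier analysis is Theorem~5 of \citet{bubeck2012}, on bandit OMD over $[-1,1]^n$ with a different exploration distribution. It contains a vector form of our Lemma~\ref{riemann}, and the idea of comparing the coordinate variances with the second moment matrix of the player is theirs. Section~\ref{sec:compare} describes the steps of their proof that we avoid.

The Riemann sum is the one-dimensional form of the familiar potential argument, as presented for example by \citet{abernethy2014}. \citet{kapralov2011} use the integral of a prediction rule as a potential, and the slow variation of $\sigma'$ underlies the work of \citet{bach2010}. With full information, splitting the regret on a box by coordinates is standard \citep{streeter2010}. The example in our appendix follows \citet{dani2006}, who showed that an adaptive adversary can force expected regret $\Omega(T^{2/3})$ on Exp3.

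\section{Algorithms and Equivalences}\label{sec:alg}
Let $\sigma(s)=e^s/(1+e^s)$, applied to vectors entrywise. Then
\begin{equation}\label{sigma}
\sigma'(s)=\sigma(s)(1-\sigma(s))=\frac{1}{2+e^s+e^{-s}}\le\frac14 .
\end{equation}
Write $\Ber(x)$ for the product distribution on $\{0,1\}^n$ with mean $x$, and $\mu=\Ber(\frac12,\dots,\frac12)$ for the uniform distribution.

\subsection{The Five Algorithms}
The algorithms share the following loop and differ only in their rule for $p_t$.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{%
\textbf{Parameters:} learning rate $\eta>0$; in the bandit setting, mixing coefficient $\gamma\in(0,1]$.\\
Start from $\theta_1=0$. In round $t=1,\dots,T$:
\begin{enumerate}
\item Form a distribution $p_t$ on $\{0,1\}^n$.
\item Play $X_t$ and estimate the loss.
\begin{enumerate}
\item Full Information: $X_t\sim p_t$ and $\tl_t=l_t$.
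\item Bandit: $X_t\sim q_t=(1-\gamma)p_t+\gamma\mu$ and $\tl_t=P_t^{-1}X_tX_t^\top l_t$, with $P_t=\E_{X\sim q_t}[XX^\top]$.
\end{enumerate}
\item Set $\theta_{t+1}=\theta_t-\eta\tl_t$.
\end{enumerate}}}
\medskip

To state the rules, let $R(x)=\sum_i \big(x_i\log x_i+(1-x_i)\log(1-x_i)\big)$ on $[0,1]^n$. Its conjugate is $R^\star(\theta)=\sup_x(\theta^\top x-R(x))$, and its divergence is $D_R(x\|y)=R(x)-R(y)-\nabla R(y)^\top(x-y)$.
\begin{description}
\item[PolyExp:] $p_t=\Ber(x_t)$ with $x_t=\sigma(\theta_t)$.
\item[Exp2:] $p_t(X)$ is proportional to $\exp(\theta_t^\top X)$.
\item[FTPL:] $p_t$ is the law of $\argmin_{X\in\{0,1\}^n}(v-\theta_t)^\top X$, where the $v_i$ are independent with distribution function $\sigma$.
\item[FTRL:] $p_t=\Ber(x_t)$ with $x_t=\argmin_{x\in[0,1]^n}(R(x)-\theta_t^\top x)$.
\item[OMD:] $p_t=\Ber(x_t)$, where $x_1$ minimizes $R$ and $x_{t+1}=\argmin_{x\in[0,1]^n}D_R(x\|y_{t+1})$ for $y_{t+1}=\nabla R^\star(\nabla R(x_t)-\eta\tl_t)$.
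\end{description}

\subsection{Equivalence to PolyExp}
\begin{restatable}{theorem}{Equiv}\label{equiv}
Given the same vectors $\tl_1,\dots,\tl_{t-1}$, all five rules produce $p_t=\Ber(\sigma(\theta_t))$.
\end{restatable}

The rest of the loop is common, so against any adversary the five algorithms generate plays with the same law. With full information a round takes $O(n)$ operations. In the bandit setting $P_t$ is explicit, because $\Ber(x)$ has second moment matrix $xx^\top+\diag(x_i(1-x_i))$. A round then requires one linear solve, or $O(n^3)$ operations.

\subsection{Regret of a Single Coordinate}
For $1\le i\le n$ and $b\in\{0,1\}$, let $\Reg_{T,i}(b)=\sum_{t=1}^T(X_{t,i}-b)\,l_{t,i}$. Both theorems below allow an adaptive adversary.

\begin{restatable}{theorem}{Full}\label{full}
With full information and $\eta\le1$, every coordinate $i$ of PolyExp satisfies
$$\E\Big[\max_{b}\Reg_{T,i}(b)\Big]\le\frac{\log2}{\eta}+\frac{\eta T}{2}.$$
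\end{restatable}

\begin{restatable}{theorem}{Bandit}\label{bandit}
With bandit feedback and $4n^{3/2}\eta\le\gamma\le1$, every coordinate $i$ of PolyExp satisfies
$$\max_b\E[\Reg_{T,i}(b)]\le\frac{\log2}{\eta}+2\eta n^2T+\frac{\gamma T}{2}.$$
\end{restatable}

Since $\Reg_T(u)=\sum_i\Reg_{T,i}(u_i)$, Proposition~\ref{main} follows by adding over $i$ and inserting the parameters of Putta and Shetty. With full information, $\eta=\sqrt{(\log2)/T}$ gives $(1+\frac12)\sqrt{T\log2}$ per coordinate. With bandit feedback, $\eta=\frac1{3n}\sqrt{(\log2)/T}$ and $\gamma=4n^2\eta$ give $(3+\frac23+\frac23)\,n\sqrt{T\log2}$. For an oblivious adversary we condition on the losses, which fixes the best $u$.

The bandit parameters define an algorithm only when $\gamma\le1$. For shorter horizons every strategy has $\Reg_T\le nT<\gamma nT=\frac43n^2\sqrt{T\log2}$.

\section{Comparison of the Regret Proofs}\label{sec:compare}
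For full information, \citet{putta2018} quote the general regret theorem for OMD and then estimate the Bregman divergence of $R^\star$. For bandit feedback they begin again with a potential over all $2^n$ vertices, followed by a trace computation and a quoted eigenvalue bound. Their first proof could be replaced by the two-expert Hedge bound in each coordinate, but the second would remain.

They also try to carry the OMD analysis over to bandit feedback, and are stopped by the term $\sum_i(P_t)_{ii}(P_t^{-1})_{ii}$. This term can indeed be large. As $x_t\to\mathbf 1$, the matrix $P_t$ tends to $\frac\gamma4I+(1-\frac{3\gamma}4)\mathbf 1\mathbf 1^\top$, for which the term is at least $2(n-1)/\gamma$. The cause is that their bound weights $\tl_{t,i}^{\,2}$ by the mean of the coordinate. The Riemann sum weights it by the variance, which also vanishes near $1$. Thus the new estimator that they suggest looking for is not needed.

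\citet{bubeck2012} do obtain the variance as the weight. They prove a general OMD theorem by Fenchel duality, and bound the divergence of $\log\cosh$ through a hyperbolic identity and two numerical inequalities. They then diagonalize $P_t$ to control the sum over all coordinates. Here one integral (Lemma~\ref{riemann}) replaces the first two steps, and one scalar inequality (Lemma~\ref{estimator}) replaces the third. Our regret proof uses no duality, divergence, trace or eigenvalue. The symbols $R^\star$ and $D_R$ occur in this paper only because OMD is defined through them.

\section{$\{-1,+1\}^n$ Hypercube Case}
Put $Z=2X-\mathbf 1$. Exp2 on $\{-1,+1\}^n$ with learning rate $\eta/2$ gives $Z$ the weight $\exp(\theta_t^\top Z/2)$, which is proportional to $\exp(\theta_t^\top X)$. So it can be sampled by drawing $X\sim\Ber(\sigma(\theta_t))$. Its bandit estimator and the matrix $P_t$ are formed from $Z$ in place of $X$. The proof of Lemma~\ref{estimator} still applies, because the variances only increase, while $\|Z\|_2\le\sqrt n$ and $|Z^\top l_t|\le n$. Differences of vertices are doubled, so Theorems~\ref{full} and~\ref{bandit} hold with their right sides doubled.

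\section{Conclusions}
The logistic function is the marginal of Exp2, the inverse of $\nabla R$, and the distribution function of the FTPL noise. These facts give the equivalences. Its derivative is the variance of a coordinate, and this fact gives the regret bounds. Bandit feedback mixes all coordinates into one number, yet each coordinate keeps a guarantee of its own.

\section{Proofs}\label{sec:proofs}
\subsection{Equivalence to PolyExp}
\Equiv*
\begin{proof}
\textit{Exp2.} Under $\Ber(\sigma(\theta))$ the vertex $X$ has probability $\prod_i e^{\theta_iX_i}/(1+e^{\theta_i})$, which is proportional to $\exp(\theta^\top X)$.

\textit{FTPL.} Almost surely the minimizer has $X_i=1$ exactly when $v_i<\theta_i$. These events are independent and have probabilities $\sigma(\theta_i)$.

\textit{FTRL.} Since $\partial_iR(x)=\log\frac{x_i}{1-x_i}$, we have $\nabla R(\sigma(\theta))=\theta$. So the strictly convex function $R(x)-\theta^\top x$ has its unique minimum at $\sigma(\theta)$.

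\textit{OMD.} By the previous case $x_1=\sigma(\theta_1)$ and $R^\star(\theta)=\theta^\top\sigma(\theta)-R(\sigma(\theta))$. Differentiating gives $\nabla R^\star=\sigma$. Hence $x_t=\sigma(\theta_t)$ implies $y_{t+1}=\sigma(\theta_t-\eta\tl_t)=\sigma(\theta_{t+1})$. This point lies in the cube, so it equals $x_{t+1}$.
\end{proof}

\subsection{Full Information Regret Proof}
\begin{lemma}\label{riemann}
Let $s_1=0$ and $s_{t+1}=s_t-\eta g_t$, where the $g_t$ are real numbers with $|\eta g_t|\le1$. For $b\in\{0,1\}$,
$$\sum_{t=1}^T(\sigma(s_t)-b)\,g_t\le\frac{\log2}{\eta}+2\eta\sum_{t=1}^T\sigma'(s_t)\,g_t^2 .$$
\end{lemma}
\begin{proof}
Multiplied by $\eta$, the left side is $\sum_t(b-\sigma(s_t))(s_{t+1}-s_t)$. This is a Riemann sum, with steps of either sign, for
$$\int_0^{s_{T+1}}(b-\sigma(s))\,ds=\log\frac{2e^{bs_{T+1}}}{1+e^{s_{T+1}}}\le\log2 .$$
By \eqref{sigma}, $\sigma'(s)\le e\,\sigma'(s_t)$ whenever $|s-s_t|\le1$. So the error of step $t$ is
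\[
\int_{s_t}^{s_{t+1}}(\sigma(s)-\sigma(s_t))\,ds\le\frac e2\,\sigma'(s_t)(s_{t+1}-s_t)^2\le2\eta^2\sigma'(s_t)\,g_t^2.\qedhere
\]
\end{proof}

\Full*
\begin{proof}
Apply Lemma~\ref{riemann} with $s_t=\theta_{t,i}$ and $g_t=l_{t,i}$, and use $\sigma'\le\frac14$. In every run of the game and for both values of $b$, we get $\sum_t(x_{t,i}-b)\,l_{t,i}\le(\log2)/\eta+\eta T/2$. Take the maximum over $b$ and then expectations, noting that $\E[x_{t,i}l_{t,i}]=\E[X_{t,i}l_{t,i}]$.
\end{proof}

\subsection{Bandit Regret Proof}
Let $\E_t$ denote expectation over $X_t$, given $l_t$ and the earlier rounds.

\begin{lemma}\label{estimator}
The matrix $P_t$ is invertible, and for every $i$,
$$\E_t[\tl_{t,i}]=l_{t,i},\qquad (1-\gamma)\,\sigma'(\theta_{t,i})\,\E_t[\tl_{t,i}^{\,2}]\le n^2,\qquad |\tl_{t,i}|\le\frac{4n^{3/2}}{\gamma}.$$
\end{lemma}
\begin{proof}
For $z\in\mathbb R^n$, the second moment of $z^\top X$ under $\Ber(x)$ is at least its variance $\sum_jx_j(1-x_j)z_j^2$. Apply this to $\mu$, and to $p_t$ keeping only the term $j=i$:
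\begin{equation}\label{var}
z^\top P_tz=\E_t[(z^\top X_t)^2]\ge(1-\gamma)\,\sigma'(\theta_{t,i})\,z_i^2+\frac\gamma4\|z\|_2^2 .
\end{equation}
So $P_t$ is positive definite, and $\E_t[\tl_t]=P_t^{-1}P_tl_t=l_t$.

Now let $z$ be the $i$th column of $P_t^{-1}$. The left side of \eqref{var} becomes $z_i$, and $0<z_i\le\|z\|_2$. The two terms on the right therefore give
$$(1-\gamma)\,\sigma'(\theta_{t,i})\,z_i\le1\qquad\text{and}\qquad\|z\|_2\le4/\gamma .$$
Finally $|\tl_{t,i}|=|z^\top X_t|\,|X_t^\top l_t|\le n|z^\top X_t|$, so $\E_t[\tl_{t,i}^{\,2}]\le n^2z_i$ and $|\tl_{t,i}|\le n^{3/2}\|z\|_2$.
\end{proof}

\Bandit*
\begin{proof}
Fix $b$. Since $\E_t[X_{t,i}]=(1-\gamma)x_{t,i}+\gamma/2$ and $\E_t[\tl_{t,i}]=l_{t,i}$,
$$\E[\Reg_{T,i}(b)]\le(1-\gamma)\,\E\Big[\sum_{t=1}^T(x_{t,i}-b)\,\tl_{t,i}\Big]+\frac{\gamma T}2 .$$
By Lemma~\ref{estimator}, $|\eta\tl_{t,i}|\le1$, so Lemma~\ref{riemann} applies with $s_t=\theta_{t,i}$ and $g_t=\tl_{t,i}$. The two lemmas bound the first term on the right by
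\[
\frac{\log2}{\eta}+2\eta\sum_{t=1}^T\E\big[(1-\gamma)\,\sigma'(\theta_{t,i})\,\tl_{t,i}^{\,2}\big]\le\frac{\log2}{\eta}+2\eta n^2T.\qedhere
\]
\end{proof}

\appendix
\section{Supplementary Proofs}\label{app}
This appendix serves only to explain the form of the bandit guarantee in Proposition~\ref{main}.

\begin{theorem}
Let $n=1$, $\eta=\frac13\sqrt{(\log2)/T}$ and $\gamma=4\eta$. Some adaptive adversary with $L_\infty$ losses forces $\E[\Reg_T]=\Omega(T^{3/4})$ on PolyExp with bandit feedback.
\end{theorem}
\begin{proof}
Let $T$ be large and put $a=\log\gamma$. The adversary computes $\theta_t$ from the past, and plays $l_t=1$ if $\theta_t\ge a$ and $l_t=-1$ otherwise. The player chooses $X_t=1$ with probability $\pi_t=(1-\gamma)\sigma(\theta_t)+\gamma/2$, and $\tl_t=X_tl_t/\pi_t$. Each step of $\theta_t$ thus has size at most $\frac12$, and it is downward if $\theta_t\ge a$ and upward otherwise. Hence $\theta_t$ stays in $[a-\frac12,0]$, and every partial sum of the $\tl_t$ is at most
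$$K=(\tfrac12-a)/\eta=O(\sqrt T\log T).$$

Let $N\le T$ count the rounds before the first loss of $-1$. The event $t\le N$ is decided before $X_t$ is drawn, so
$$\E[N]=\E\Big[\sum_{t\le N}l_t\Big]=\E\Big[\sum_{t\le N}\tl_t\Big]\le K.$$
For $N<t\le T$ we have $\theta_t\le a+\frac12$, and so $\pi_t\le e^{\theta_t}+\gamma/2\le3\gamma$.

Consider the martingale $M_t=\sum_{\tau\le t}d_\tau$ with $d_t=\tl_t-l_t$, and let $B=2/\gamma=\Theta(\sqrt T)$. Then $|d_t|\le B$ and $\E_t[d_t^2]=1/\pi_t-1\le B$. It follows that $\E[M_t^2]\le TB$, and that
$$\E[M_T^2]\ge(T-K)\Big(\frac1{3\gamma}-1\Big)=\Omega(T^{3/2}).$$
Expanding the fourth power and using $4|Md^3|\le2M^2d^2+2d^4$,
$$\E[M_t^4]-\E[M_{t-1}^4]\le8\,\E[M_{t-1}^2d_t^2]+3\,\E[d_t^4]\le8TB^2+3B^3 .$$
So $\E[M_T^4]=O(T^3)$, and H\"older's inequality gives $\E|M_T|\ge\E[M_T^2]^{3/2}/\E[M_T^4]^{1/2}=\Omega(T^{3/4})$.

The regret is $\Reg_T=\sum_tX_tl_t+\max(0,-\sum_tl_t)$. The first term has expectation at least $-3\gamma T$, because $l_t=-1$ only when $t>N$. The second is at least $\max(0,M_T)-K$, because $-\sum_tl_t=M_T-\sum_t\tl_t$. As $M_T$ has mean zero,
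\[
\E[\Reg_T]\ge\tfrac12\E|M_T|-K-3\gamma T=\Omega(T^{3/4}).\qedhere
\]
\end{proof}

\end{document}
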